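# CONTRACTION THRESHOLDS FOR PARTIALLY ASYNCHRONOUS ITERATIONS IN ARBITRARY NORMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tseng, Bertsekas, and Tsitsiklis proved that the relaxed iteration $x:=(1-\gamma)x+\gamma h(x)$ tolerates arbitrary bounded delays for a class of maps that are nonexpansive in the maximum norm. It is shown here how much is lost in any other norm on $\mathbb R^n$. Fix $\gamma\in(0,1]$ and an asynchronism bound $B\ge2$. Let $\kappa$ be the critical Lipschitz constant below which convergence is guaranteed, and let $D$ be the distortion between the norm and the nearest weighted maximum norm. With constants depending only on $\gamma$, (i) $1/D\le\kappa=O(D^{-1/2})$ for every norm, (ii) $\kappa=O(\min\{\log^*n,\,1+\log D\}/D)$ for every absolute norm, and (iii) each of these orders, including the iterated logarithm, is attained by a family of norms. Finally, for $n\ge3$, all contractions converge for all $B$ if and only if the norm is a weighted maximum norm. For $n=2$, the weighted $\ell_1$ norms are the only further examples.

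**Key words.** asynchronous algorithms, contraction mappings, weighted maximum norms, absolute norms, counterexamples

**AMS subject classifications.** 47H09, 65Y05, 46B20

## 1. Introduction

This paper concerns the role of the maximum norm in asynchronous fixed point computation. We ask how strongly a map must contract in a given norm for its asynchronous iteration to be sure to converge. We find that the answer is controlled, independently of the number of processors, by the distance from that norm to the weighted maximum norms.

We use the model of Tseng, Bertsekas, and Tsitsiklis [17]. Let $n\ge2$, $N=\{1,\dots,n\}$, $h:\mathbb R^n\to\mathbb R^n$, and $\gamma\in(0,1]$. Processor $i$ owns the coordinate $x_i$ and is active at an infinite set of times $\mathcal T_i$. Starting from $x(t)=x(0)$ for $t\le0$, the iterates obey

$$
x_i(t+1)=\begin{cases}(1-\gamma)x_i(t)+\gamma h_i\big(x_1(\tau_{i1}(t)),\dots,x_n(\tau_{in}(t))\big)&\text{if }t\in\mathcal T_i,\\ x_i(t)&\text{otherwise.}\end{cases}\tag{1.1}
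$$

We call the argument of $h_i$ the *view* of processor $i$. The timing is constrained by an integer $B\ge2$.

*Assumption A.* For each $i$ and $t\in\mathcal T_i$:

(a) $t-B<\tau_{ij}(t)\le t$ for all $j$;

(b) $\mathcal T_i$ meets $\{t+1,\dots,t+B\}$;

(c) $\tau_{ii}(t)=t$.

The main theorem of [17] gives convergence for every $B$ when $\gamma<1$ and $h$ does not increase the maximum norm distance to any fixed point. Its remaining hypotheses hold for all maximum norm contractions. Without asynchronism the choice of norm is immaterial: for $\gamma<1$, the iteration converges whenever $h$ has a fixed point and is nonexpansive in some norm [13]. One may therefore hope that relaxation, bounded delays, and the fresh own coordinate in (c) allow other norms in [17] as well.

To measure the scope for such an extension, fix a norm $\|\cdot\|$. Its *threshold* $\kappa=\kappa_{\gamma,B}$ is the infimum of those $L$ for which some $L$-Lipschitz map with a fixed point has a nonconvergent trajectory under Assumption A. The maps $(1+\varepsilon)x$ show that $\kappa\le1$. An extension of [17] covering all contractions would require $\kappa=1$ for all $B$.

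The *distortion* $D$ of the norm is the least number such that, for some positive $c_1,\dots,c_n$,

$$
\max_i|x_i|/c_i\le\|x\|\le D\max_i|x_i|/c_i,\qquad\forall x.\tag{1.2}
$$

Our bounds depend on $\gamma$ and $B$ only through

$$
\theta=\frac{1+q}{1-q},\qquad q=(1-\gamma)^{\lfloor B/2\rfloor}.\tag{1.3}
$$

We have $1\le\theta<2/\gamma$, and $\theta\to1$ as $B\to\infty$. For instance, $\theta=11/9$ when $\gamma=0.9$ and $B=2$.

The classical theory of maximum norm contractions [1], [5], [8] gives $\kappa\ge1/D$. Our first main result (Proposition 3.1) is the converse estimate

$$
\kappa\le 32\,\theta/\sqrt D\qquad\text{for every norm.}\tag{1.4}
$$

A norm is *absolute* if $\|x\|$ depends only on $|x_1|,\dots,|x_n|$. Our second main result (Proposition 4.1) is

$$
\kappa\le 41\,\theta\,\frac{\min\{\log^*n,\ 1+\log_2D\}}{D}\qquad\text{for every absolute norm.}\tag{1.5}
$$

Here $\log^*n$ is the least $k$ with $\omega_k\ge n$, where $\omega_0=1$ and $\omega_{k+1}=2^{\omega_k}$. Both estimates have the best possible order (Propositions 3.2 and 4.3). Thus, for absolute norms, the sufficient condition obtained by converting to a maximum norm can be improved by an unbounded factor, but that factor is at most of order $\log^*n$. The schedules proving (1.4) and (1.5) are periodic and deliver messages in order.

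The closest earlier converse results concern one map at a time. Chazan and Miranker [7] showed that a matrix $A$ converges under their asynchronous model exactly when the spectral radius $\rho(|A|)$ of its entrywise absolute value is less than one; see also [16]. Tsitsiklis [18] studied the necessity of Lyapunov conditions related to the nested boxes of Bertsekas [4].

Linear examples cannot give (1.4) or (1.5). In the $\ell_1$ norm every linear contraction satisfies $\rho(|A|)<1$, whereas we show that $\kappa$ has order $1/n$. More recent positive results use block maximum norms [9], [19], impose a stronger Euclidean contraction condition [3], or adapt the stepsize to the delays in a Hilbert space [11]. We know of no earlier upper bound on $\kappa$ in terms of $D$ that is valid for all norms and tends to zero.

Section 2 develops the tools. Sections 3 and 4 treat arbitrary and absolute norms, respectively. In § 5 we identify the norms for which $\kappa=1$ for all $B$.

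## 2. Criteria for convergence and oscillation

We write $e_i$ for the coordinate vectors, $\mathbf 1$ for their sum, $\|\cdot\|_*$ for the dual norm, and $s^+=\max\{s,0\}$. For $S\subseteq N$, the vector $w_S$ agrees with $w$ on $S$ and vanishes elsewhere.

The best weights in (1.2) are $c_i=\max\{|x_i|:\|x\|\le1\}$. Rescaling, reflecting, and permuting coordinates preserve the form of (1.1), so in §§ 2–4 we take $c_i=1$. There are then vectors $u^i$ such that

$$
\|u^i\|=u^i_i=1,\qquad \|x\|_\infty\le\|x\|\le D\|x\|_\infty.\tag{2.1}
$$

The norm attains the value $D$ at a vertex of $[-1,1]^n$, which we may take to be $\mathbf 1$. Choose $\varphi$ with $\|\varphi\|_*=1$ and $\varphi^T\mathbf 1=D$. Since $\varphi^Ts\le D$ for every sign vector $s$, no entry of $\varphi$ is negative. Writing $\varphi(S)=\sum_{i\in S}\varphi_i$, we may thus assume

$$
\varphi_1\ge\dots\ge\varphi_n\ge0,\qquad\varphi(N)=D,\qquad|\varphi^Tx|\le\|x\|.\tag{2.2}
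$$

Let $Q=\prod_i[a_i,b_i]$ be a compact box with width vector $w=b-a$. We say that a continuous map $g$ *sustains* $Q$ if $w\ne0$ and

$$
\max_Qg_i-\min_Qg_i\ge w_i,\qquad\forall i.
$$

All of our convergence results come from the following variant of the box argument of [4].

**LEMMA 2.1.** *If no $L$-Lipschitz map sustains a box, then $\kappa\ge L$ for all $\gamma$ and $B$.*

*Proof.* Let $h$ be $L$-Lipschitz with a fixed point, which we translate to $0$. Let $Q_t$ be the smallest box containing $0,x(0),\dots,x(t)$, and let $w(t)$ be its width vector. For $s\le t$, the number $x_i(s)$ is a convex combination of $x_i(0)$ and elements of $h_i(Q_t)$. Also $0\in h_i(Q_t)$. Hence

$$
w_i(t)\le|x_i(0)|+\max_{Q_t}h_i-\min_{Q_t}h_i.\tag{2.3}
$$

Suppose the trajectory is unbounded, so that $s_t=\|w(t)\|_\infty\to\infty$. The maps $x\mapsto h(s_tx)/s_t$ are $L$-Lipschitz and vanish at $0$. By the Arzelà–Ascoli theorem, along a subsequence they converge locally uniformly to an $L$-Lipschitz map $g$. We may also assume that $Q_t/s_t$ converges to a box whose longest side has length one. By (2.3), $g$ sustains this box, a contradiction.

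We can therefore form the box $Q$ with $a_i=\liminf x_i(t)$ and $b_i=\limsup x_i(t)$. The distance of the views from $Q$ tends to zero, and each processor updates infinitely often. Thus (1.1) gives

$$
\min_Qh_i\le a_i\le b_i\le\max_Qh_i .
$$

Since $h$ does not sustain $Q$, the box is a single point, and this point is fixed by $h$. $\square$

This proof uses only $\tau_{ij}(t)\to\infty$ in place of Assumption A. Our lower bounds on $\kappa$ therefore also hold under total asynchronism.

By (2.1), each coordinate of an $L$-Lipschitz map varies by at most $LD\|w\|_\infty$ on a box with width vector $w$. We thus recover the classical bound

$$
\kappa\ge1/D.\tag{2.4}
$$

To produce oscillation, we prescribe a map on some edges of a box. Fix $w\in\mathbb R^n$, $w\neq0$, with entries of arbitrary sign. For $S\subseteq N$, let $E_i(S)$ be the segment joining $w_{S\setminus\{i\}}$ to $w_{S\cup\{i\}}$. We call it an *edge in direction $i$*. Distances are measured in the given norm.

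**LEMMA 2.2.** *For each $i$, let $S_i\subseteq N$ and let $y^i\in\mathbb R^n$ satisfy $y^i_i=w_i$. Give the edge $E_i(N)$ the label $0$ and the edge $E_i(S_i)$ the label $y^i$. Suppose that $L>0$ and that*

$$
\|y\|+\|y'\|\le L\operatorname{dist}(E,E')\tag{2.5}
$$

*whenever edges $E,E'$ have different labels $y,y'$. Then $\kappa\le\theta L$.*

*Proof.* We may assume $\theta L<1$. For each nonzero label $y$, let $V_y$ be the union of the edges with that label, and define

$$
g(x)=\sum_{y\ne0}\big(\|y\|-L\operatorname{dist}(x,V_y)\big)^+\frac y{\|y\|}.
$$

Each summand is $L$-Lipschitz and is nonzero precisely on an open set $U_y\supseteq V_y$. By (2.5), these sets are pairwise disjoint and miss the edges labeled $0$. So on each labeled edge, $g$ equals the label.

A segment joining two different sets $U_y$ is connected, and hence contains a point outside all of them. Splitting the segment at this point shows that $g$ is $L$-Lipschitz. Consequently

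$$
h(x)=\theta g(x)-\frac q{1-q}\,w
$$

is a contraction with modulus at most $\theta L$. Moreover, $h_i=-qw_i/(1-q)$ on $E_i(N)$ and $h_i=w_i/(1-q)$ on $E_i(S_i)$.

Put $k=\lfloor B/2\rfloor$ and $x(0)=w$, and let every processor update at every time. For $0\le t<k$ and $j\ne i$, take $\tau_{ij}(t)=0$. By induction, the view of processor $i$ stays in $E_i(N)$, and

$$
x(t)=\frac{(1-\gamma)^t-q}{1-q}\,w,\qquad1\le t\le k.
$$

In particular, $x(k)=0$. For $k\le t<2k$ and $j\ne i$, take $\tau_{ij}(t)=0$ if $j\in S_i$ and $\tau_{ij}(t)=k$ otherwise. The view of processor $i$ now stays in $E_i(S_i)$, and

$$
x(k+t)=\frac{1-(1-\gamma)^t}{1-q}\,w,\qquad1\le t\le k.
$$

Hence $x(2k)=w$. Repeating the schedule gives a nonconstant periodic trajectory with delays at most $2k-1<B$. $\square$

The sets $S_i$ will come from a weighted form of Gilbert's greedy construction of codes [10].

**LEMMA 2.3.** *Let the elements of a finite set $J$ have weights in $[0,\delta]$, with total $\mu>0$. If $m$ is a positive integer with $m<\exp(\mu/(8\delta))$, then there are subsets $T_0=J,T_1,\dots,T_m$ of $J$ whose pairwise symmetric differences have weight greater than $\mu/4$.*

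*Proof.* The symmetric difference of a fixed subset and a uniformly random subset has mean weight $\mu/2$. The squared weights sum to at most $\delta\mu$. By Hoeffding's inequality [12], this symmetric difference has weight at most $\mu/4$ with probability at most

$$
\exp\big(-2(\mu/4)^2/(\delta\mu)\big)<1/m .
$$

So any family of at most $m$ sets with the required property can be enlarged. $\square$

We refer to the sets $T_0,\dots,T_m$ as *codewords*.

## 3. Arbitrary norms

The construction behind (1.4) divides the processors into two groups. The first group spans a box with sides of length one and diameter of order $D$. This long direction drives the second group along a single vector of norm $\sqrt D$. Delayed readings of the second group then supply many views at mutual distance of order $\sqrt D$, one for each processor in the first group. Each stage needs a Lipschitz constant of order only $1/\sqrt D$.

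The next lemma provides the required views in every norm. The device of maximizing a product of coordinates is familiar from Lozanovskii's factorization theorem [14].

**LEMMA 3.1.** *Let $J\subseteq N$ have $m\geq1$ elements, and let $v$ maximize $\prod_{j\in J}|v_j|$ over the unit ball. Suppose that $z\in\mathbb R^n$ satisfies $z_j=\sigma_jv_j$ for $j\in J$. Suppose also that all but at most one of the $\sigma_j$ belong to $\{-1,0,1\}$, and that at least $m/5$ of them equal $\pm1$. Then $\|z\|\ge1/16$.*

*Proof.* The maximum is positive, and $\|v\|=1$. Replacing $z$ by $-z$ if necessary, we may assume that the exceptional $\sigma_j$, if any, is positive. Every factor $|1+6\sigma_j|$ is then at least $1$, and at least $m/5$ of these factors are at least $5$. By maximality and homogeneity,

$$
5^{m/5}\prod_{j\in J}|v_j|\le\prod_{j\in J}|v_j+6z_j|\le\|v+6z\|^m\prod_{j\in J}|v_j|.
$$

Thus $1+6\|z\|\ge5^{1/5}>11/8$. $\square$

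**PROPOSITION 3.1.** *For every norm, every $\gamma\in(0,1]$, and every $B\ge2$,*

$$
1/D\le\kappa\le32\,\theta/\sqrt D.
$$

*Proof.* The first inequality is (2.4). Put $r=\sqrt D$. Since $\kappa\le1$, we may assume $r>32$.

*Case 1: $\|e_i\|\ge r/8$ for some $i$.* Choose $\psi$ with $\|\psi\|_*=1$ and $\psi_i=\|e_i\|$. Let $h(x)=Ax$, where $A=4u^i\psi^T/\|e_i\|$. Then

$$
a_{ii}=4,\qquad|\operatorname{tr}A|\le\|A\|\le32/r<1.
$$

At even times, let all processors update without delay. At odd times, let only processor $i$ update, reading the other coordinates with delay one. Then

$$
x(1)-x(0)=\gamma(A-I)x(0),\qquad x_i(2)-x_i(1)=(1+3\gamma)\big(x_i(1)-x_i(0)\big).
$$

So each pair of steps multiplies the state by $(1-\gamma)I+\gamma G$, where

$$
G=A+(1+3\gamma)e_ie_i^T(A-I).
$$

The matrix $G$ has rank at most two and trace $\operatorname{tr}A+3(1+3\gamma)>2$. It therefore has an eigenvalue with real part greater than one, and so does $(1-\gamma)I+\gamma G$. Some trajectory is unbounded, whence $\kappa\le32/r$.

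*Case 2: $\|e_i\|<r/8$ for all $i$.* By (2.2), $\varphi_i<r/8$ for all $i$, so $n>8r>256$. Let

$$
F=\{1,\dots,\lceil n/2\rceil\},\qquad J=N\setminus F,\qquad m=|J|\ge128.
$$

Then $\varphi(F)\ge r^2/2$ and $|F|\le m+1<e^{m/8}$. Lemma 2.3, with unit weights, gives codewords $T_0=J$ and $T_i$, $i\in F$, any two of which differ in more than $m/4$ elements.

Take $v$ as in Lemma 3.1, let $S=\{j\in J:v_j<0\}$, and define

$$
\begin{aligned}
w_i&=1,& S_i&=F\cup T_i,& y^i&=u^i&&(i\in F),\\
w_j&=rv_j,& S_j&=S,& y^j&=rv&&(j\in J).
\end{aligned}
$$

We verify (2.5) with $L=32/r$. Call the edges $E_j(S)$, $j\in J$, *lower* edges, and the other labeled edges *upper* edges. All lower edges have the same label.

Two upper edges with different labels correspond to different codewords, with $T_0$ corresponding to the label $0$. At most one of the two has its direction in $J$. Since $m/4-1\ge m/5$, the difference of two points on these edges is $rz$ for some $z$ satisfying the hypotheses of Lemma 3.1. The edges are thus at distance at least $r/16$. Their labels have total norm at most $2$, so (2.5) holds.

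To compare a lower edge with an upper edge, let $\alpha=\varphi^Tw_S$. This is the minimum of $\sum_{j\in J}\varphi_jx_j$ over the box with opposite corners $0$ and $w$. On a lower edge, $x_F=0$, and the bound $|v_j|\le1$ gives

$$
\varphi^Tx\le\alpha+r^2/8.
$$

On an upper edge, all but at most one of the coordinates in $F$ equal $1$, and so

$$
\varphi^Tx\ge\alpha+r^2/2-r/8.
$$

By (2.2), the distance between the edges is at least $r^2/4$. Their labels have total norm at most $r+1\le Lr^2/4$. Lemma 2.2 now applies. $\square$

The square root cannot be improved.

**PROPOSITION 3.2.** *The norm $\|x\|=\max\{\|x\|_2,\,|\mathbf 1^Tx|\}$ has $D=n$ and satisfies $\kappa\ge1/(3\sqrt D)$ for all $\gamma$ and $B$.*

*Proof.* Here $c_i=1$, and $D=\|\mathbf 1\|=n$. Suppose that an $L$-Lipschitz map $g$ sustains a box $Q$ with lower corner $a$ and width vector $w$. Put $z(s)=a+sw$ for $0\le s\le1$, and let $v_i$ be the total variation of $g_i\circ z$. The curve $g\circ z$ is Lipschitz, and Minkowski's inequality gives

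$$
\|v\|_2\le\int_0^1\|(g\circ z)'(s)\|_2\,ds\le L\|w\|\le L\sqrt n\,\|w\|_2.
$$

Each $x\in Q$ has the same coordinate sum as some $z(s)$, and for that $s$,

$$
\|x-z(s)\|=\|x-z(s)\|_2\le\|w\|_2 .
$$

Hence $w_i\le v_i+2L\|w\|_2$ for all $i$, which yields $\|w\|_2\le3L\sqrt n\,\|w\|_2$. So Lemma 2.1 applies to every $L<1/(3\sqrt n)$. $\square$

## 4. Absolute norms

An absolute norm is nondecreasing in each $|x_i|$ [2]. Together with (2.1) and (2.2), this gives

$$
\|e_i\|=1,\qquad\varphi_i\le1,\qquad\|x\|\ge\sum_i\varphi_i|x_i|.\tag{4.1}
$$

Codewords constructed with the weights $\varphi_i$ are therefore far apart in norm, and Lemma 3.1 is not needed. The difficulty now is that these weights may be spread over many scales.

### 4.1. Upper bounds

We begin with a single group of coordinates that can hold a codeword for each of its own members.

**LEMMA 4.1.** *Let the norm be absolute. Suppose that $J\subseteq N$ satisfies $\mu=\varphi(J)\ge40$, that $\varphi_j\le\delta$ on $J$, and that $|J|<\exp(\mu/(8\delta))$. Then $\kappa\le10\,\theta/\mu$.*

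*Proof.* Lemma 2.3 gives codewords $T_0=J$ and $T_i$, $i\in J$. Let $w=\mathbf 1_J$. Take $(S_i,y^i)=(T_i,e_i)$ for $i\in J$, and $(S_i,y^i)=(N,0)$ otherwise.

Edges with different labels contain the indicator vectors of different codewords, and each edge has length at most one. By (4.1), their distance is at least $\mu/4-2\ge\mu/5$. Thus (2.5) holds with $L=10/\mu$. $\square$

**PROPOSITION 4.1.** *For every absolute norm, every $\gamma\in(0,1]$, and every $B\ge2$,*

$$
\kappa\le41\,\theta\min\{\log^*n,\ 1+\log_2D\}/D.
$$

*Proof.* We prove the two bounds separately.

(a) Let $K=\log^*n$. We may assume $D>41K$. Consider the sets

$$
J_k=\{j:1/\omega_{k+1}<\varphi_j\le1/\omega_k\},\qquad0\le k<K.
$$

The indices outside these sets have total weight at most $n/\omega_K\le1$. So some $J_k$ has weight

$$
\mu\ge\frac{D-1}K\ge\frac{40D}{41K}\ge40.
$$

Since $2\mu<e^{\mu/8}$ for $\mu\ge40$, we have

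$$
|J_k|\le\mu2^{\omega_k}\le(2\mu)^{\omega_k}<\exp(\mu\omega_k/8).
$$

Lemma 4.1 with $\delta=1/\omega_k$ gives $\kappa\le11\,\theta K/D$.

(b) Let $R=1+\lfloor\log_2D\rfloor$. We may assume $D>41R$, so that $R\ge2$ and $\mu=D/R-1\ge40$. Since $\varphi_j\le1$ and $R(\mu+1)=D$, there are consecutive intervals $J_1,\dots,J_R$ of $N$ with

$$
\mu\le\varphi(J_l)\le\mu+1 .
$$

We will let $J_{l+1}$ drive $J_l$, and close the cycle by letting $J_1$ drive $J_R$.

Fix $l<R$ and put $m=|J_l|\ge40$. By the ordering in (2.2), the weights in $J_{l+1}$ are at most $(\mu+1)/m$. Moreover,

$$
m<e^{m/9}\le\exp\big(\mu m/(8(\mu+1))\big).
$$

Lemma 2.3 therefore gives subsets $T_i\subseteq J_{l+1}$, $i\in J_l$, which differ from one another and from $J_{l+1}$ in weight greater than $\mu/4$.

Let $w$ equal $2^{-l}$ on $J_l$ for $1\le l\le R$, and zero elsewhere. Define

$$
(S_i,y^i)=\begin{cases}\big((N\setminus J_{l+1})\cup T_i,\ 2^{-l}e_i\big)&\text{if }i\in J_l,\ l<R,\\ (N\setminus J_1,\ w_{J_R})&\text{if }i\in J_R,\\ (N,\,0)&\text{otherwise.}\end{cases}
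$$

Assign to $E_i(S_i)$ the *level* $l+1$ in the first case and the level $1$ in the second. Edges labeled $0$ have level $\infty$. Since $\|w_{J_R}\|\le2^{-R}D\le1$, an edge of level $\alpha$ has a label of norm at most $2^{1-\alpha}$. Its defining set contains every $J_l$ with $l\ne\alpha$.

Consider two edges with different labels and with levels $\alpha\le\alpha'$. Then $\alpha$ is finite. We claim that their defining sets differ within $J_\alpha$ in weight greater than $\mu/4$. If $\alpha<\alpha'$, this holds because the second set contains $J_\alpha$. If $\alpha=\alpha'$, then $\alpha\ge2$, since all edges of level $1$ share a label, and the two sets meet $J_\alpha$ in different codewords.

On this symmetric difference, points of the two edges differ by $2^{-\alpha}$ in each coordinate, except possibly in the two edge directions. By (4.1), the distance between the edges is at least

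$$
2^{-\alpha}(\mu/4-2)\ge2^{-\alpha}\mu/5.
$$

Their labels have total norm at most $2^{2-\alpha}$. Lemma 2.2 gives $\kappa\le20\,\theta/\mu\le21\,\theta R/D$. $\square$

For the most common norms, the logarithmic factors disappear.

**PROPOSITION 4.2.** *Let $\gamma\in(0,1]$ and $B\ge2$. If the norm is absolute and invariant under permutations of the coordinates, then $1/D\le\kappa\le40\,\theta/D$. In particular, for the $\ell_p$ norm, $1\le p\le\infty$,*

$$
n^{-1/p}\le\kappa\le40\,\theta\,n^{-1/p}.
$$

*Proof.* By averaging over permutations, we may take $\varphi=(D/n)\mathbf 1$. The upper bound is trivial if $D<40$. Otherwise $n\ge D\ge40$, so $n<e^{n/8}$, and Lemma 4.1 applies with $J=N$. For the $\ell_p$ norm, $D=\|\mathbf 1\|_p=n^{1/p}$. $\square$

For $p<2$, this order cannot be detected by linear maps, because $\rho(|A|)\le\|A\|_1\le n^{1-1/p}\|A\|_p$.

### 4.2. A norm attaining the upper bounds

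We next show that both factors in Proposition 4.1 are needed.

**PROPOSITION 4.3.** *For every integer $K\ge1$ and every $n\ge\omega_{3K+1}$, there is an absolute norm on $\mathbb R^n$ with $D=K4^{K+2}$ such that*

$$
\kappa\ge K/(4D)\qquad\text{for all }\gamma\text{ and }B.
$$

*Proof.* Put $C=2^{K+2}$. We partition $N$ into sets $J_1,\dots,J_K$ whose sizes satisfy

$$
n_k\ge C^{\,2+n_1+\dots+n_{k-1}}.\tag{4.2}
$$

To see that this is possible, let $\nu_0=2$ and $\nu_k=\nu_{k-1}+C^{\nu_{k-1}}$. Equality throughout (4.2) uses $\nu_K-2$ indices, and any surplus may be placed in $J_K$. If $t\ge K+3$ and $\nu_{k-1}\le t$, then

$$
\nu_k\le2^{(K+3)\nu_{k-1}}\le2^{t^2}\le2^{2^t}.
$$

Since $\omega_{K+1}\ge K+3$, induction gives $\nu_k\le\omega_{K+1+2k}$. Hence $\nu_K\le n$.

Let $\|x\|_{(C)}$ be the sum of the $C$ largest numbers $|x_i|$, and define

$$
\|x\|=\max\Big\{\|x\|_{(C)},\ C^2\sum_{k=1}^K\frac1{n_k}\sum_{i\in J_k}|x_i|\Big\}.\tag{4.3}
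$$

As $n_k\ge C^2$, we have $\|e_i\|=1$. Thus $D=\|\mathbf 1\|=KC^2$.

Put $L=1/(4C^2)=K/(4D)$. In order to apply Lemma 2.1, suppose that an $L$-Lipschitz map $g$ sustains a box $Q$ with lower corner $a$ and width vector $w$. Write

$$
W=\|w\|,\qquad s_k=C^2\sum_{l=k}^K\frac1{n_l}\sum_{i\in J_l}w_i,\qquad s_{K+1}=0.
$$

The diameter of $Q$ is $W$, so

$$
w_i\le LW\quad\forall i,\qquad\|w\|_{(C)}\le CLW\le W/C.\tag{4.4}
$$

In particular, $W=s_1$.

Fix $k$. Let $Z$ be the grid of points $z$ such that $z_i\in\{a_i+lw_i/C:0\le l<C\}$ for $i\in J_1\cup\dots\cup J_{k-1}$, and $z_i=a_i$ for all other $i$. By (4.2), $|Z|\le n_k/C^2$. Rounding down and using (4.3) and (4.4), we find for every $x\in Q$ a point $z\in Z$ with

$$
\|x-z\|\le W/C+s_k.\tag{4.5}
$$

Call $i$ *exceptional* if $|g_i(z)-g_i(a)|>LW/C$ for some $z\in Z$. Since $\|g(z)-g(a)\|_{(C)}\le LW$, each $z$ accounts for fewer than $C$ exceptional indices. There are thus at most $n_k/C$ of them.

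If $i$ is not exceptional, (4.5) gives $|g_i(x)-g_i(a)|\le L(2W/C+s_k)$ throughout $Q$. Hence

$$
w_i\le L(4W/C+2s_k).
$$

Average over $J_k$, using (4.4) for the exceptional indices. We obtain

$$
s_k-s_{k+1}\le C^2L\Big(\frac{5W}C+2s_k\Big)=\frac{5W}{4C}+\frac{s_k}2 .
$$

Equivalently, $s_k\le2s_{k+1}+5W/(2C)$. Iterating from $k=K$ down to $k=1$ yields

$$
W=s_1\le(2^K-1)\frac{5W}{2C}<\frac58W,
$$

a contradiction. $\square$

For large $n$ we may take $K=\lfloor(\log^*n-2)/3\rfloor$. Consequently, for each fixed $\gamma$ and $B\ge2$,

$$
\sup\{\kappa D:\ \text{absolute norms on }\mathbb R^n\}=\Theta(\log^*n).
$$

The same examples satisfy $K\ge(1+\log_2D)/7$, so they also attain the order $(\log D)/D$.

## 5. Norms in which every contraction converges

By Proposition 3.1, a norm with $\kappa=1$ for all $B$ must have $D\le1024$. We now determine these norms exactly. In this section $B$ may depend on the norm, and we use the freedom in Assumption A to deliver messages out of order.

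**PROPOSITION 5.1.** *Fix $\gamma\in(0,1]$. We have $\kappa_{\gamma,B}=1$ for every $B$ if and only if the norm is a weighted maximum norm, or $n=2$ and the norm is a weighted $\ell_1$ norm.*

The proof uses three lemmas. The first adapts the divergence argument of [7] to Assumption A(c).

**LEMMA 5.1.** *If some matrix $A$ with nonnegative diagonal satisfies $\rho(|A|)>\|A\|$, then $\kappa_{\gamma,B}<1$ for some $B$.*

*Proof.* Scale $A$ so that $\|A\|<1<\rho=\rho(|A|)$ and no diagonal entry equals one. Let $h(x)=Ax$.

Suppose first that $a_{ii}>1$ for some $i$. In each period of $k$ steps, let processor $i$ update $k$ times and the others once. Each processor reads the other coordinates from the start of the period. The matrix describing one period has trace $(1-\gamma+\gamma a_{ii})^k+O(1)$. For large $k$ this exceeds $n$, so some trajectory is unbounded.

Suppose now that $0\le a_{ii}<1$ for all $i$. Choose $v\ge0$, $v\ne0$, with $|A|v=\rho v$. Choose $k$ so large that

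$$
\varepsilon=\max_i(1-\gamma+\gamma a_{ii})^k\quad\text{satisfies}\quad(1-\varepsilon)^2\rho>1.
$$

Assume that $|x(t)-x(s)|\ge\lambda v$ componentwise, where $t-k\le s<t$.

Processor $i$ can freeze its view of each $j\ne i$ at a value $z_j\in\{x_j(s),x_j(t)\}$. It then moves monotonically toward the target $\sum_{j\ne i}a_{ij}z_j/(1-a_{ii})$, and $k$ updates cover at least a fraction $1-\varepsilon$ of the distance. Two of the available targets differ by

$$
\Delta_i=\frac{\sum_{j\ne i}|a_{ij}|\,|x_j(t)-x_j(s)|}{1-a_{ii}}\ge\frac{\rho-a_{ii}}{1-a_{ii}}\lambda v_i\ge\rho\lambda v_i.
$$

Let each processor take $k$ steps toward the nearer of these two targets. It is then at distance at least $(1-\varepsilon)\Delta_i$ from the other one, toward which it takes $k$ more steps. This gives

$$
|x(t+2k)-x(t+k)|\ge(1-\varepsilon)^2\rho\lambda v.
$$

The construction can be repeated indefinitely with $B=3k$. To start it, take one synchronous step from the point $x(0)$ satisfying $\gamma(A-I)x(0)=v$. The resulting trajectory is unbounded. $\square$

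The next lemma is related in spirit to the operator characterizations of AL- and AM-spaces by Cartwright and Lotz [6]. Its proof uses Lumer's numerical range argument [15].

**LEMMA 5.2.** *If $\rho(|A|)\le\|A\|$ for every $A$ with nonnegative diagonal, then the norm is a weighted maximum norm or a weighted $\ell_1$ norm.*

*Proof.* Call $(x,\psi)$ a *dual pair* if $\|x\|=\|\psi\|_*=\psi^Tx=1$. We first establish the following test.

(T) *If $\psi^TGx\le1$ for all dual pairs, then $\rho(|G'|)\le1$ for every principal submatrix $G'$ of $G$ with nonnegative diagonal.*

For $\eta>0$, choose unit vectors $x_\eta,\psi_\eta$ with $\psi_\eta^T(I+\eta G)x_\eta=\|I+\eta G\|$. Their limit points as $\eta\to0$ are dual pairs. For small $\eta$, the diagonal of $I+\eta G$ is positive, and so

$$
1+\eta\rho(|G'|)\le\rho(|I+\eta G|)\le\|I+\eta G\|\le1+\eta\psi_\eta^TGx_\eta\le1+\eta+o(\eta).
$$

This proves (T).

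Apply (T) to $G=x\psi^T$, where $\|x\|=\|\psi\|_*=1$, and to the indices with $x_i\psi_i>0$. We obtain $\sum_i(x_i\psi_i)^+\le1$. Thus every coordinate projection has norm at most one.

It follows that the hypothesis passes to coordinate subspaces, and that restriction to such a subspace commutes with duality. The hypothesis also passes to the dual norm, by transposition. Rescale so that $\|e_i\|=1$. Then the norm and its dual both lie between $\|\cdot\|_\infty$ and $\|\cdot\|_1$, and every dual pair satisfies $x_i\psi_i\ge0$ for all $i$. We proceed by induction on $n$.

*The case $n=2$.* For a dual pair, put $a=\psi_1x_2$ and $b=\psi_2x_1$. Then $|a|,|b|\le1$ and $ab\ge0$.

Suppose that no dual pair has $(a,b)=(1,0)$. By compactness, there is $\varepsilon>0$ such that $a-b\le1-\varepsilon$ for all pairs with $a,b\ge0$. Then $(1+\varepsilon)a-b\le1$ for all dual pairs, and the matrix defined by $Gx=((1+\varepsilon)x_2,-x_1)$ contradicts (T).

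So some dual pair has $\psi_1=x_2=1$ and $\psi_2x_1=0$. Since $x_1+\psi_2=1$, either $x=(1,1)$ or $\psi=(1,1)$. On the nonnegative quadrant, the norm therefore agrees with $\|\cdot\|_\infty$ or with $\|\cdot\|_1$, respectively. By reflection, the same alternative holds on the adjacent quadrant.

If the two outcomes differ, then up to reflection the norm is $\max\{|x_1|,|x_2|,|x_1-x_2|\}$. The map $Ax=(x_2,x_2-x_1)$ is an isometry of this norm with $\rho(|A|)=(1+\sqrt5)/2$, contrary to the hypothesis.

*The case $n\ge3$.* By induction, each proper coordinate subspace carries the maximum norm or the $\ell_1$ norm. Each pair of indices accordingly has type $\infty$ or type $1$, and duality exchanges the types. If $n\ge4$, two intersecting pairs lie in a proper coordinate subspace, so all pairs have the same type.

If $n=3$ and the types differ, then after permuting and possibly dualizing, only $\{2,3\}$ has type $1$. The unit ball contains $\pm e_1\pm e_2$ and $\pm e_1\pm e_3$, and coordinate projections do not increase the norm. This forces $\|x\|=\max\{|x_1|,|x_2|+|x_3|\}$. But then

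$$
Ax=\big(x_2+x_3,\ \tfrac12(x_1+x_2-x_3),\ \tfrac12(x_1-x_2+x_3)\big)
$$

is an isometry with nonnegative diagonal, and all row sums of $|A|$ are at least $3/2$. This is a contradiction.

By duality, we may now assume that $\|y\|=\|y\|_\infty$ whenever $y$ has a zero coordinate. Suppose the norm is not the maximum norm. After reflections, $\|\mathbf 1\|>1$.

Let $\bar x$ be the average of $x_2,\dots,x_n$. No dual pair has $\psi_1\bar x=1$. Indeed, up to a common sign such a pair would have $\psi_1=x_2=\dots=x_n=1$. The equalities $\|e_1\pm e_j\|=1$ would force $\psi=e_1$, and hence $x=\mathbf 1$, which is not a unit vector. By compactness, there is $\varepsilon\in(0,1/(n-2)]$ with $(1+\varepsilon)\psi_1\bar x\le1$ for all dual pairs. Define

$$
Gx=\big((1+\varepsilon)\bar x,-x_1,\dots,-x_1\big).
$$

Take a dual pair, with its common sign chosen so that $x_1,\psi_1\ge0$, and let $J=\{j\ge2:\psi_j<0\}$. If $J$ is empty, then $\psi^TGx\le(1+\varepsilon)\psi_1\bar x\le1$. Otherwise,

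$$
\psi^TGx\le\psi^Ty,\qquad y=(1+\varepsilon)\bar x^+e_1-x_1\mathbf 1_J.
$$

Since $x_j\le0$ on $J$, we have $\bar x\le(n-2)/(n-1)$, so $\|y\|_\infty\le1$. Also $y$ has a zero coordinate, because $J=\{2,\dots,n\}$ implies $\bar x\le0$. Hence $\psi^TGx\le\|y\|\le1$ in this case too. As $\rho(|G|)=\sqrt{1+\varepsilon}$, this contradicts (T). $\square$

It remains to examine the $\ell_1$ norm, where nonlinear maps decide the matter.

**LEMMA 5.3.** *Consider the $\ell_1$ norm and any $\gamma\in(0,1]$.*

(a) *If $n=2$, then $\kappa_{\gamma,B}=1$ for every $B$.*

(b) *If $n\ge3$, then $\kappa_{\gamma,B}\le9/10$ for some $B$.*

*Proof.* (a) Suppose that an $L$-Lipschitz map $g$ sustains a rectangle with width vector $w$. Choose four points of the rectangle, not necessarily distinct, at which $g_1$ and $g_2$ attain their extreme values.

Four labeled points admit three closed tours. For real numbers $z_1\le z_2\le z_3\le z_4$, two of these tours, namely $1,2,3,4$ and $1,2,4,3$, have length $2(z_4-z_1)$. So some tour of our points has this property in both coordinates, and its length is at most $2(w_1+w_2)$. The corresponding tour of the image points has length at least $2(w_1+w_2)$. Thus $L\ge1$, and Lemma 2.1 applies to every $L<1$.

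(b) It suffices to treat $n=3$, since a map can be extended by zero in the other coordinates. Read indices modulo $3$. The points $0$ and $p^i=e_i+e_{i+1}$ are at mutual distance $2$. Put $\beta_p(x)=(1-\|x-p\|_1)^+$, and let $h(x)$ be the coordinatewise projection onto $[0,1]^3$ of

$$
\frac14\mathbf 1+\frac9{10}\Big(\sum_{i=1}^3\beta_{p^i}(x)e_i-\frac13\beta_0(x)\mathbf 1\Big).
$$

The four functions $\beta_p$ are nonzero on disjoint open sets. As in Lemma 2.2, $h$ is therefore $9/10$-Lipschitz. Moreover, $h_i=1$ within distance $1/10$ of $p^i$, and $h=0$ within distance $1/10$ of $0$.

Choose $k$ with $(1-\gamma/10)^k\le1/20$. Suppose that $x\in[0,1]^3$ and $\|x-e_{i+1}\|_\infty\le1/20$. Let processors $i$ and $i+1$ update $k$ times, each keeping its view of the other coordinates frozen at $x$.

Each of them iterates a scalar contraction with modulus at most $1-\gamma/10$. The fixed point is $1$ for processor $i$ and $0$ for processor $i+1$. So the new state lies in $[0,1]^3$ and is within $1/20$ of $e_i$ in the maximum norm. Repeating this cyclically gives a nonconvergent trajectory with $B=k+1$. $\square$

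*Proof of Proposition 5.1.* Sufficiency follows from (2.4) and Lemma 5.3(a). Conversely, if $\kappa_{\gamma,B}=1$ for all $B$, Lemmas 5.1 and 5.2 leave only the weighted maximum and weighted $\ell_1$ norms. Lemma 5.3(b) excludes the latter when $n\ge3$. $\square$

The planar exception disappears if, as in [17], only distances to fixed points are controlled. To see this, let $h:\mathbb R^2\to\mathbb R^2$ commute with rotation through a right angle and be linear on each of the eight sectors bounded by the axes and diagonals. Set $h(1,0)=(0,1/2)$ and $h(1,1)=(0,3/2)$. Then $\|h(x)\|_1\le\frac34\|x\|_1$ for all $x$, while for $a>0$,

$$
h_2(a,\xi)-\xi\ge a/4\qquad\text{if }-a\le\xi\le5a/4.
$$

From a point with $|x_2|\le x_1=a$, at most $\lceil9/\gamma\rceil$ updates of processor $2$ give $x_2\ge5a/4$. This is a rotation of the initial situation, at a scale larger by a factor of at least $5/4$. Alternating the two processors in this way produces an unbounded trajectory under Assumption A.

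## 6. Conclusion and extensions

For three or more processors, the convergence theorem of [17] cannot be extended to any norm other than a weighted maximum norm, even for strict contractions. The failure is also quantitative, and it appears already with delays of one step. Among norms of distortion $D$, the guaranteed contraction modulus is $O(D^{-1/2})$. Among absolute norms, the classical guarantee $1/D$ is within a factor $O(\min\{\log^*n,\,1+\log D\})$ of the truth. Both orders are attained, with constants depending only on $\gamma$.

We have not optimized the constants or their dependence on $\gamma B$. Nor have we decided whether the planar $\ell_1$ result extends, for $\gamma<1$, to maps with Lipschitz constant exactly one. It would also be of interest to obtain analogous bounds when each processor holds a block of coordinates that is always transmitted as a whole.
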